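\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\hL}{\widehat{\mathcal{L}}}
\newcommand{\Nor}{\mathsf{N}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\uh}{\underline{h}}
\newcommand{\subopt}{\texttt{SubOpt}}
\newcommand{\dshift}{\texttt{DistroShift}}
\newcommand{\rem}{\mathrm{Rem}}
\DeclareMathOperator{\Tr}{Tr}

\title{\bf A Short Proof of the Regret Bound for\\ Reward-Directed Diffusion Models}
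\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conditional diffusion model can serve as an optimizer: one trains it on designs tagged
with predicted rewards and then requests a design with a high tag. Li et al.\ (2024) bounded
the sub-optimality of this method for a linear reward and Gaussian data on an unknown
subspace. Their proof controls the entire generated distribution, through covering numbers,
subspace recovery and a total variation estimate. We give an elementary proof that follows
only the mean. It consists of a least-squares comparison and a contracting linear recursion,
and its only outside inputs are two standard tail bounds. It treats the discretized sampler
and replaces the distribution-shift factor by an absolute constant. Our estimate is
two-sided, and it reveals that the original inequality omits a bias caused by the
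pseudo-label noise and can fail without it. We prove the inequality with this term restored,
which yields the original form, up to constants, whenever that form is true. We also obtain
the version for pairwise preferences.
\end{abstract}

\section{Introduction}\label{sec:intro}

Generative models are increasingly asked to improve on their training data, for example by
proposing a better molecule, image or control trajectory. In data-driven black-box
optimization this must be done from a fixed dataset, with no further queries to the
objective. \citet{li2024}, extending \citet{yuan2023}, study the following method. A reward
model is fitted to a small labeled sample and used to tag a large unlabeled sample. A
conditional diffusion model is trained on the tagged sample and is then run with the tag set
to a target value $a$.

Their main theorem, titled \emph{Off-policy Regret of Generated Samples}, concerns a linear
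reward and Gaussian data on a $d$-dimensional subspace of $\RR^D$. With $n_1$ unlabeled and
$n_2$ labeled points, it bounds the gap between $a$ and the average generated reward by
\begin{equation}\label{eq:original}
\sqrt{\Tr(\hat\Sigma_\lambda^{-1}\Sigma_{P_a})}\cdot
\cO\bigg(\sqrt{\frac{d\log n_2}{n_2}}\bigg)
+\dshift(a)\Big(\frac{Dd^2+D^2d}{n_1}\Big)^{1/6}a
+\text{(off-support penalty)},
\end{equation}
in notation recalled below. Most of their work goes into the middle term. They bound the
score error by truncation, covering numbers and Dudley's integral. They then invoke the
subspace recovery and total variation guarantees of \citet{chen2023}, align the learned
subspace with the true one, and convert total variation into moment bounds. The factor
$\dshift(a)$ pays for passing from a random tag to the tag $a$. Since the on-support reward
is linear, it is natural to ask:
\begin{center}
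\emph{Can the regret be bounded without estimating the generated distribution or the subspace?}
\end{center}

\paragraph{Our Approach.} A linear reward depends on a distribution only through its mean.
The scores in this theorem are linear too, and this has three consequences. First, the
training loss sees the data only through one $(d+1)\times(d+1)$ sample covariance matrix, so
no covering argument is needed. Second, a linear map that is small on average is small at
each given point, in proportion to the size of the point, so no shift coefficient is needed.
Third, the mean of the sampler obeys a closed linear recursion, which contracts under the
true score, so no comparison of path measures is needed.

\paragraph{Contributions.}
\begin{itemize}
\item[(1)] We bound the error of the generated mean by two short deterministic lemmas and one
sample covariance estimate (Proposition~\ref{prop:mean}).
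\item[(2)] We deduce the regret theorem for the same model, algorithm and tuning as
\citet{li2024}, with $\dshift(a)$ replaced by $5$ and $d\log n_2$ replaced by $d+\log n_2$
(Theorem~\ref{thm:main}). The preference version needs only a different bound on the reward
estimate (Theorem~\ref{thm:pref}).
\item[(3)] We correct the statement. Inequality \eqref{eq:original} lacks a bias term and
cannot be proved as printed: Section~\ref{sec:real} gives a one-dimensional counterexample.
We compute the missing term exactly and determine when it may be dropped.
\end{itemize}
The subspace-fidelity theorems and the nonparametric extension of \citet{li2024} are separate
results. We neither use nor reprove them.

\section{Related Work}\label{sec:related}
Three lines of research bear on the argument.

\subsection{Guided Diffusion Models}
Classifier guidance \citep{dhariwal2021} and classifier-free guidance \citep{ho2022} are the
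usual ways to condition a diffusion model. The analysis closest in spirit to ours is that of
\citet{guo2024}. They study gradient guidance on subspace data, observe that training over all
affine scores amounts to fitting a Gaussian, and state their guarantees for the mean of the
output as the time horizon tends to infinity. The focus on the mean under linear scores is
thus already present there. Here the class of scores is constrained and may be nonconvex, no
formula for the trained score is available, and the sampler takes finitely many steps.

\subsection{Theory of Diffusion Models}
\citet{chen2023} and \citet{fu2024} estimate distributions with neural scores, using covering
arguments and Girsanov's theorem. For Gaussian data, \citet{pierret2024} solve the backward
dynamics and their discretizations exactly. \citet{hurault2025} add inexact linear scores and
finite samples, and derive asymptotic expansions of the Wasserstein error for unconditional
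sampling with a nondegenerate covariance. Propagating errors through contracting sampler steps
is also a known technique; see \citet{beyler2025}. Some structure on the score is needed to
control moments, since for general scores a small error along the forward process does not
force Wasserstein convergence of the discretized sampler \citep{zhou2026}. Our score estimate
is the classical basic inequality for least squares, combined with the orthogonality that
underlies denoising score matching \citep{vincent2011}.

\subsection{Black-Box Optimization}
Optimizing by learning an inverse map from rewards to designs was proposed by
\citet{kumar2020} and carried out with diffusion models by \citet{krishnamoorthy2023}. The
model below, and the division of the regret into reward, on-support and off-support errors,
are due to \citet{yuan2023} and \citet{li2024}. Related bounds for nonlinear rewards
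\citep{fu2024,zheng2026} again go through the generated distribution. For preference data we
compare likelihoods as in \citet{zhu2023} and \citet{li2024}, and we obtain curvature by the
small-ball method of \citet{mendelson2015}.

\section{Problem Setup}\label{sec:setup}
We observe $n_1$ unlabeled designs and an independent labeled sample of size $n_2\ge2$. All
designs are independent copies of a random vector $x\in\RR^D$. The labels depend on a reward
function $f^*$ in one of two ways.

\smallskip\noindent$\bullet$ {\bf Real-valued reward.} We see $x_i$ and
$Y_i=f^*(x_i)+\omega_i$, with independent noise $\omega_i\sim\Nor(0,\sigma^2)$.

\smallskip\noindent$\bullet$ {\bf Human preference.} We see $x_i^{(1)},x_i^{(2)}$ and a bit
$o_i$. Given the designs, the bits are independent, and $o_i=1$ with probability
$1/\big(1+\exp(f^*(x_i^{(2)})-f^*(x_i^{(1)}))\big)$.

\begin{assumption}\label{as:data}
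We have $x=Az$, where $A\in\RR^{D\times d}$ is unknown, $A^\top A=I_d$, and
$z\sim\Nor(0,\Sigma)$ with $0\prec\lambda_{\min}I_d\preceq\Sigma\preceq I_d$.
\end{assumption}

\begin{assumption}\label{as:reward}
We have $f^*(x)=\theta^{*\top}x+h^*(x_\perp)$, where $\theta^*$ is a unit vector in the column
span of $A$, $x_\perp=(I-AA^\top)x$, and $h^*\le0$ is measurable with $h^*(0)=0$.
\end{assumption}

\section{Reward-Directed Generation}\label{sec:alg}

\noindent{\bf Notation}: $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_{\rm F}$ is
the Frobenius norm, and $\|v\|_H^2=v^\top Hv$. Put $\Sigma_x=A\Sigma A^\top$,
$\alpha_t=e^{-t/2}$ and $h_t=1-e^{-t}$. The noised design is $x_t=\alpha_tx+\sqrt{h_t}\,g$,
where $g\sim\Nor(0,I_D)$ is independent of everything else. For the early-stopping time $t_0$
we write $\uh=h_{t_0}$; thus $\uh\ge t_0/2$ when $t_0\le1$. The letter $C$ denotes absolute
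constants.

\subsection{The Algorithm}
The procedure of \citet{li2024} has parameters $\lambda,\nu>0$, times $0<t_0<T$, and a step
size $\eta$ for which $N=(T-t_0)/\eta$ is an integer.
\begin{enumerate}
\item {\bf Reward learning.} For real-valued rewards, $\hat\theta$ minimizes
$\sum_i(\theta^\top x_i-Y_i)^2+\lambda\|\theta\|^2$. For preferences, $\hat\theta$ maximizes the
likelihood of the reward $x\mapsto\theta^\top x$ over
$\Theta=\{\theta:\|\theta\|\le1,\ \sum_j\theta_j=0\}$.
\item {\bf Pseudo-labeling.} Each unlabeled design $x$ receives the tag
$y=\hat\theta^\top x+\nu\xi$, with a fresh $\xi\sim\Nor(0,1)$.
\item {\bf Score matching.} The score $\hat s$ minimizes, over a class $\cS$,
\[
\hL(s)=\int_{t_0}^T\hE\,\big\|s(x_t,y,t)+g/\sqrt{h_t}\big\|^2\diff t .
\]
Here $\hE$ averages over the $n_1$ tagged pairs $(x,y)$ and integrates over $g$.
\item {\bf Generation.} Let $T_k=T-k\eta$. Starting from $X_0\sim\Nor(0,I_D)$, solve
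\begin{equation}\label{eq:sampler}
\mathrm{d}X_t=\big[\tfrac12X_t+\hat s(X_{k\eta},a,T_k)\big]\diff t+\mathrm{d}W_t,
\qquad t\in[k\eta,(k+1)\eta],\quad 0\le k<N,
\end{equation}
with $W$ a Brownian motion. The output $\hat P_a$ is the law of $X_{N\eta}$ given the data.
\end{enumerate}

\subsection{The Conditional Score}
Fix $\hat\theta$, and let $\EE$ denote expectation over a fresh triple $(x,y,g)$. The pair
$(x,y)$ is a centered Gaussian vector. Define
\[
\tau^2=\EE y^2=\|\hat\theta\|_{\Sigma_x}^2+\nu^2,\qquad
b=\Sigma_x\hat\theta/\tau^2,\qquad
\Gamma=\Sigma_x-\tau^2bb^\top,\qquad
\kappa=\max\{1,1/\tau\}.
\]
The residual $r=x-by$ is uncorrelated with $y$, hence independent of it, and has covariance
$\Gamma$. So the law of $x$ given $y=a$ is $P_a=\Nor(ab,\Gamma)$, with second moment
$\Sigma_{P_a}=a^2bb^\top+\Gamma$. Since $0\preceq\Gamma\preceq\Sigma_x\preceq I$, we have
$\operatorname{rank}\Gamma\le d$ and $\|b\|\le1/\tau\le\kappa$. The score of $x_t$ given $y$ is
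\begin{equation}\label{eq:score}
s^*(x,y,t)=-K_t^{-1}(x-\alpha_tby),\qquad K_t=\alpha_t^2\Gamma+h_tI,
\end{equation}
and $K_t$ satisfies $h_tI\preceq K_t\preceq I$ and $\Gamma\preceq K_t$.

\begin{assumption}\label{as:class}
The class $\cS$ contains $s^*$. There is an $L\ge1$ such that every $s\in\cS$ is linear in
$(x,y)$ and satisfies $\|s(x,y,t)-s(x,y,t')\|\le L|t-t'|(\|x\|+|y|)$ for $t,t'\in[t_0,T]$.
\end{assumption}

This includes the setting of the original theorem. Its proof assumes $s^*\in\cS$ and obtains
the factor $Dd^2+D^2d$ by covering a family of linear encoder-decoder scores of the form
\begin{equation}\label{eq:family}
s(x,y,t)=\frac{\alpha_t}{h_t}VB_t\Big(\alpha_tV^\top x+\frac{h_t}{\nu^2}\,y\beta\Big)-\frac{x}{h_t},
\qquad
B_t=\Big(\alpha_t^2I_d+\frac{h_t}{\nu^2}\beta\beta^\top+h_tS^{-1}\Big)^{-1},
\end{equation}
where $V^\top V=I_d$, $\beta\in\RR^d$ and $S\succ0$. All such scores satisfy the Lipschitz
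condition with $L=\max\{1,1/\nu\}/\uh^2$ (Lemma~\ref{lem:family}), so it does not matter which
of $V,\beta,S$ are learned or how they are constrained. Some regularity in $t$ is unavoidable,
because $\hL$ is unaffected by changing a score at the grid times $T_k$.

\section{Statistical Analysis of the Generated Mean}\label{sec:stat}
We first express the regret through the generated mean $m=\EE_{\hat P_a}[x]$, and then locate $m$.

\subsection{Sub-Optimality Decomposition}
The quantity of interest is $\subopt(\hat P_a;a)=a-\EE_{\hat P_a}[f^*(x)]$. Define
\begin{align*}
\cE_0&=a\nu^2/\tau^2&&\text{(pseudo-label bias)},\\
\cE_1&=|a\,(\hat\theta-\theta^*)^\top b|&&\text{(reward estimation error)},\\
\cE_2&=t_0|a|/2+\|m-\alpha_{t_0}ab\|&&\text{(on-support diffusion error)},\\
\cE_3&=\EE_{\hat P_a}[-h^*(x_\perp)]&&\text{(off-support penalty)}.
\end{align*}

\begin{proposition}\label{prop:decomp}
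Under Assumptions~\ref{as:data}--\ref{as:class},
\[
\subopt(\hat P_a;a)=\cE_0+\cE_3+\rem(a),\qquad\text{where}\quad|\rem(a)|\le\cE_1+\cE_2 .
\]
Moreover, $\cE_1\le\|\hat\theta-\theta^*\|_H\sqrt{\Tr(H^{-1}\Sigma_{P_a})}$ for every $H\succ0$.
\end{proposition}
Appendix~\ref{pf:decomp} contains the computation.

\subsection{Accuracy of the Mean}
\begin{proposition}\label{prop:mean}
Let Assumptions~\ref{as:data} and~\ref{as:class} hold, let $t_0\le1$ and $\ell>0$, and put
\[
\epsilon=\sqrt{d(d+\ell)\log(2/t_0)/n_1}.
\]
Suppose that $\eta\le t_0/2$ and $\epsilon+L\eta\le\sqrt{t_0}/150$. Then, given any $\hat\theta$,
with probability at least $1-2e^{-\ell}$ we have
\[
\|m-\alpha_{t_0}ab\|\le\kappa|a|\,\big(192\,\epsilon+16L\eta+2e^{-T/2}\big)
\qquad\text{for all }a\in\RR .
\]
\end{proposition}
The three terms come from training, discretization and initialization. This proposition is
all we need to know about the diffusion model; Appendix~\ref{pf:mean} proves it.

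\section{Optimization Theory}\label{sec:opt}
We use the tuning
\begin{equation}\label{eq:tuning}
\nu=\frac1{\sqrt D},\qquad
t_0=\Big(\frac{Dd^2+D^2d}{n_1}\Big)^{1/6}\le\frac1{50},\qquad
T\ge\log n_1,\qquad
\eta\le\frac{t_0^2}{L\sqrt D}.
\end{equation}
The values of $\nu$ and $t_0$ are those of \citet{li2024}. The inequalities spell out what
their statement leaves implicit: they discard higher-order terms in $1/n_1$, and they inherit
a logarithmic horizon and a polynomially small step from \citet{chen2023}. For the family
\eqref{eq:family} we have $L\le4\sqrt D/t_0^2$, so any $\eta\le1/n_1$ is admissible.

\subsection{Results under Real-Valued Reward}\label{sec:real}
Let $X\in\RR^{n_2\times D}$ have the labeled designs as rows, and let
$\hat\Sigma_\lambda=(X^\top X+\lambda I)/n_2$.

\begin{theorem}[Regret of generated samples]\label{thm:main}
Let Assumptions~\ref{as:data}--\ref{as:class} hold, and run the algorithm with $\lambda=1$ and
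\eqref{eq:tuning}. With probability at least $1-1/n_2-2e^{-D/t_0}$, for all $a\in\RR$ we have
$\subopt(\hat P_a;a)=\cE_0+\cE_3+\rem(a)$ with
\[
|\rem(a)|\le
\sqrt{\Tr(\hat\Sigma_\lambda^{-1}\Sigma_{P_a})}\cdot\frac{1+\sigma\sqrt{2d+3\log n_2}}{\sqrt{n_2}}
+5\Big(\frac{Dd^2+D^2d}{n_1}\Big)^{1/6}|a| .
\]
\end{theorem}
See Appendix~\ref{pf:main} for the proof, and Appendix~\ref{pf:remarks} for the short
calculations behind items 1 and 4 below.

\paragraph{Implications and Discussions:}\mbox{}

\noindent 1). \emph{No shift factor is needed.} The two terms bounding $\rem(a)$ are at most
constant multiples of the first two terms of \eqref{eq:original}. Here, as in the original
proof, $a\ge0$, $\sigma$ is a constant, and $\dshift(a)$ is read as being at least a constant;
that proof absorbs the early-stopping error $t_0a$ into the middle term. In fact
$\dshift(a)\ge1$ whenever $|a|\ge\tau$, and for all $a$ when $\cS$ is the family
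\eqref{eq:family} with $d\ge2$. In all cases $\dshift(a)\le\max\{1,|a|/\tau\}$.

\smallskip\noindent 2). \emph{The sign of the penalty.} \citet{li2024} assume $h^*\le0$ but
print the last term of \eqref{eq:original} as $+\EE_{\hat P_a}[h^*(x_\perp)]$. A penalty increases
the regret, so we read this term as $\cE_3$.

\smallskip\noindent 3). \emph{The bias $\cE_0$ cannot be omitted.} The original decomposition
uses $\EE_{P_a}[\hat\theta^\top x]=a$. The correct value is $a(1-\nu^2/\tau^2)$, by the familiar
attenuation in regression on a noisy variable. For a counterexample to \eqref{eq:original},
take $d=D=1$, $\Sigma=1$, $\theta^*=1$ and the family \eqref{eq:family}, so that $\nu=1$ and
$\cE_3=0$. Fix $a>0$ and let $n_1,n_2\to\infty$. In probability, $\hat\theta\to1$,
$\hat\Sigma_\lambda\to1$ and $\tau^2\to2$. The trace and $\dshift(a)$ stay bounded, so
\eqref{eq:original} tends to $0$. Yet Theorem~\ref{thm:main} gives $\subopt\to a/2$.

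\smallskip\noindent 4). \emph{When the original form holds.} Theorem~\ref{thm:main} is
two-sided. On its event, therefore, \eqref{eq:original} is valid up to constants \emph{if and
only if} $\cE_0$ is at most a constant multiple of its first two terms. This is so, for
example, when $Dt_0\|\hat\theta\|_{\Sigma_x}^2\ge1$. One can also remove the bias by taking
$\nu^2\le\lambda_{\min}t_0$ in \eqref{eq:tuning}. If
$n_2\ge C(1+\sigma^2)(d+\log n_2)/\lambda_{\min}$, this gives
$|\cE_0|+\cE_2\le13\,t_0|a|/\sqrt{\lambda_{\min}}$ with high probability. The original proof
carries the same factor $\lambda_{\min}^{-1/2}$.

\smallskip\noindent 5). \emph{The exponent $1/6$ comes from the choice of $t_0$.} For large
$n_1$, Proposition~\ref{prop:mean} also permits $t_0=\sqrt{d(d+\log n_1)/n_1}$, with
$\ell=\log n_1$, $T\ge\log n_1$ and $\eta\le t_0/(2L)$. Then $\cE_2$ is of order
$\kappa|a|d/\sqrt{n_1}$, up to logarithmic factors.

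\subsection{Results under Human Preference}
Let $w_i=x_i^{(1)}-x_i^{(2)}$ and $\tilde\Sigma_\lambda=(\sum_iw_iw_i^\top+\lambda I)/n_2$. We
adopt the normalization $\theta^*\in\Theta$ of \citet{li2024}.

\begin{theorem}\label{thm:pref}
Let Assumptions~\ref{as:data}--\ref{as:class} hold, let $\theta^*\in\Theta$ and $\lambda>0$, and
run the algorithm on preference data with \eqref{eq:tuning}. With probability at least
$1-4/n_2-2e^{-D/t_0}$, for all $a\in\RR$ we have $\subopt(\hat P_a;a)=\cE_0+\cE_3+\rem(a)$ with
\[
|\rem(a)|\le
C\sqrt{\Tr(\tilde\Sigma_\lambda^{-1}\Sigma_{P_a})}\cdot\sqrt{\frac{d+\log n_2+\lambda}{n_2}}
+5\Big(\frac{Dd^2+D^2d}{n_1}\Big)^{1/6}|a| .
\]
\end{theorem}
Since Proposition~\ref{prop:mean} holds for any $\hat\theta$, only $\cE_1$ requires a new
argument. We give it in Appendix~\ref{pf:pref}.

\appendix

\section{Proofs for Section~\ref{sec:stat}}

\subsection{Proof of Proposition~\ref{prop:decomp}}\label{pf:decomp}
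By Assumption~\ref{as:reward}, $\subopt(\hat P_a;a)=a-\theta^{*\top}m+\cE_3$. Since
$\hat\theta^\top b=1-\nu^2/\tau^2$,
\[
a-\theta^{*\top}m=\frac{a\nu^2}{\tau^2}
+\alpha_{t_0}a(\hat\theta-\theta^*)^\top b
+(1-\alpha_{t_0})\Big(1-\frac{\nu^2}{\tau^2}\Big)a
-\theta^{*\top}(m-\alpha_{t_0}ab).
\]
Let $\rem(a)$ be the sum of the last three terms. The first claim follows from
$0\le1-\alpha_{t_0}\le t_0/2$, $\nu\le\tau$ and $\|\theta^*\|=1$. The second follows from
Cauchy--Schwarz and $a^2bb^\top\preceq\Sigma_{P_a}$. \qed

\subsection{Proof of Proposition~\ref{prop:mean}}\label{pf:mean}
The vector $v=(\Sigma^{-1/2}z,\xi)$ is standard Gaussian in $\RR^{d+1}$, and $x,y,r$ are linear
functions of it. With the data held fixed, define
\[
\delta=\|\hE vv^\top-I_{d+1}\|,\qquad u=\hat s-s^*,\qquad
\rho(t)^2=\EE\|u(x_t,y,t)\|^2,\qquad R^2=\int_{t_0}^T\rho(t)^2\diff t .
\]
The function $\rho$ is continuous by Assumption~\ref{as:class}. The next two lemmas are
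deterministic.

\begin{lemma}[Training]\label{lem:train}
If $\delta\le1/2$, then $R\le4\delta\sqrt{d\log(1/\uh)}$.
\end{lemma}
\begin{proof}
Let $F=F_1v+F_2g$ and $G=G_1v+G_2g$ for any matrices $F_i,G_i$. Under both $\hE$ and $\EE$, the
vector $g$ is standard Gaussian and independent of $v$. Hence
\begin{equation}\label{eq:compare}
\big|(\hE-\EE)\langle F,G\rangle\big|
=\big|\Tr\big(F_1(\hE vv^\top-I)G_1^\top\big)\big|
\le\delta\|F_1\|_{\rm F}\|G_1\|_{\rm F},
\qquad\text{and}\qquad\|F_1\|_{\rm F}^2\le\EE\|F\|^2 .
\end{equation}
Fix $t$, and let $r_t=x_t-\alpha_tby=\alpha_tr+\sqrt{h_t}\,g$, which has covariance $K_t$. Take
\[
F=u(x_t,y,t),\qquad G=s^*(x_t,y,t)+g/\sqrt{h_t}=-K_t^{-1}r_t+g/\sqrt{h_t}.
\]
We have $\EE[Gy]=0$ and $\EE[Gr_t^\top]=-I+I=0$. Since $F$ is linear in $(r_t,y)$, it follows that
$\EE\langle F,G\rangle=0$. Also $G_1v=-\alpha_tK_t^{-1}r$, so
\[
\|G_1\|_{\rm F}^2=\alpha_t^2\Tr(K_t^{-1}\Gamma K_t^{-1})\le d\,\alpha_t^2/h_t,
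\]
because $K_t^{-1}\Gamma K_t^{-1}\preceq K_t^{-1}\preceq I/h_t$ and $\Gamma$ has rank at most $d$.
Now use $s^*\in\cS$, and apply \eqref{eq:compare} to the pairs $(F,F)$ and $(F,G)$:
\[
0\ge\hL(\hat s)-\hL(s^*)=\int_{t_0}^T\hE\big[\|F\|^2+2\langle F,G\rangle\big]\diff t
\ge(1-\delta)R^2-2\delta\int_{t_0}^T\rho(t)\sqrt{d\,\alpha_t^2/h_t}\diff t .
\]
Since $\alpha_t^2/h_t$ is the derivative of $\log h_t$, Cauchy--Schwarz bounds the last integral
by $R\sqrt{d\log(1/\uh)}$. Rearranging gives the claim.
\end{proof}

\begin{lemma}[Sampling]\label{lem:sample}
If $\eta\le\uh$ and $R+2L\eta\le\sqrt{\uh}/4$, then for all $a\in\RR$,
\[
\|m-\alpha_{t_0}ab\|\le\kappa|a|\,\big(8R+16L\eta+2e^{-T/2}\big).
\]
\end{lemma}
\begin{proof}
The linear map $\Lambda_t(x,y)=\big(K_t^{-1/2}(x-\alpha_tby),\,y/\tau\big)$ is invertible, and
$\Lambda_t(x_t,y)$ is standard Gaussian under $\EE$. Thus $u(x,y,t)=M_t\Lambda_t(x,y)$ for a
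matrix with $\|M_t\|_{\rm F}=\rho(t)$. At every point $(x,y)$, therefore,
\begin{equation}\label{eq:pointwise}
\|u(x,y,t)\|\le\rho(t)\big(\|x-\alpha_tby\|/\sqrt{\uh}+\kappa|y|\big).
\end{equation}

Let $m_k$ be the mean of $X_{k\eta}$, so that $m_0=0$ and $m_N=m$. Put
$\gamma=2(e^{\eta/2}-1)$; as $\eta\le1$, we have $\gamma\le2\eta$. Since $\hat s$ is linear,
taking means in \eqref{eq:sampler} and integrating over one step gives
\[
m_{k+1}=(1+\gamma/2)\,m_k+\gamma\,\hat s(m_k,a,T_k).
\]
Let $e_k=m_k-\alpha_{T_k}ab$. From $\alpha_{T_{k+1}}=(1+\gamma/2)\alpha_{T_k}$ and
\eqref{eq:score} we obtain
\begin{equation}\label{eq:recursion}
e_{k+1}=\big[(1+\gamma/2)I-\gamma K_{T_k}^{-1}\big]e_k+\gamma\,u(m_k,a,T_k).
\end{equation}
The bracketed matrix has norm at most $1-\gamma/2$, because
$I\preceq K_{T_k}^{-1}\preceq I/\uh$ and $\gamma\le2\uh$.

To bound the last term of \eqref{eq:recursion}, put $U=\max_{k\le N}\|e_k\|$ and
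$B=U/\sqrt{\uh}+2\kappa|a|$. Let $\rho_k$ be the minimum of $\rho$ on $[T_{k+1},T_k]$, attained
at $t$. Then $\|m_k-\alpha_tab\|\le U+\eta\kappa|a|/2$ and $\eta\le\sqrt{\uh}$, so
\eqref{eq:pointwise} gives $\|u(m_k,a,t)\|\le\rho_kB$. Moreover $\|m_k\|+|a|\le B$, so the
Lipschitz condition on $\hat s$ and $s^*$ gives
\[
\|u(m_k,a,T_k)\|\le(\rho_k+2L\eta)B .
\]
Unrolling \eqref{eq:recursion} yields
\[
\|e_k\|\le\|e_0\|+B\sum_{j<k}\pi_j(\rho_j+2L\eta),\qquad\pi_j=\gamma(1-\gamma/2)^{k-1-j}.
\]
We have $\sum_j\pi_j\le2$ and $\sum_j\pi_j\rho_j^2\le2\eta\sum_j\rho_j^2\le2R^2$, so
$\sum_j\pi_j\rho_j\le2R$ by Cauchy--Schwarz. Consequently
\[
U\le\|e_0\|+(2R+4L\eta)B\le e^{-T/2}\kappa|a|+U/2+(4R+8L\eta)\kappa|a| .
\]
Solving for $U$ bounds $\|e_N\|$ as claimed.
\end{proof}

To finish, apply Fact~\ref{fact:cov} to the $n_1$ copies of $v$, which are independent of
$\hat\theta$. Here $\chi\le2\sqrt{(d+\ell)/n_1}$, and this is below $1/6$ because
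$\epsilon\le1/150$. So, with probability at least $1-2e^{-\ell}$,
\[
\delta\le3\chi\le6\sqrt{(d+\ell)/n_1}\le1/2 .
\]
Since $\uh\ge t_0/2$, Lemma~\ref{lem:train} gives $R\le24\epsilon$. Then
$R+2L\eta\le24\sqrt{t_0}/150\le\sqrt{\uh}/4$ and $\eta\le\uh$, and Lemma~\ref{lem:sample} gives
the proposition. \qed

\section{Proofs for Section~\ref{sec:opt}}

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}
By Proposition~\ref{prop:decomp}, it suffices to bound $\cE_1$ and $\cE_2$.

\paragraph{Bounding $\cE_1$.} Let $H=X^\top X+I=n_2\hat\Sigma_\lambda$, and let $\Pi$ be the
orthogonal projection onto the column space of $X$, whose dimension is at most $d$. The labels
are $X\theta^*+\omega$, so $\hat\theta-\theta^*=H^{-1}(X^\top\Pi\omega-\theta^*)$. Both
$H^{-1/2}X^\top$ and $H^{-1/2}$ have norm at most $1$. By Fact~\ref{fact:proj}, applied given $X$,
with probability at least $1-1/n_2$,
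\begin{equation}\label{eq:ridge}
\sqrt{n_2}\,\|\hat\theta-\theta^*\|_{\hat\Sigma_\lambda}\le\|\Pi\omega\|+1
\le1+\sigma\sqrt{2d+3\log n_2}.
\end{equation}
The second part of Proposition~\ref{prop:decomp} now gives the first term of the theorem.

\paragraph{Bounding $\cE_2$.} Take $\ell=D/t_0$ in Proposition~\ref{prop:mean}. Since
$t_0^6=Dd(d+D)/n_1$,
\[
D\epsilon^2\le t_0^5\log(2/t_0)\le t_0^4,\qquad De^{-T}\le D/n_1\le t_0^4 .
\]
Thus each of $\epsilon$, $L\eta$ and $e^{-T/2}$ is at most $t_0^2/\sqrt D$. The proposition
applies, because $2t_0^2\le\sqrt{t_0}/150$ and $t_0^2\le t_0/2$ when $t_0\le1/50$. With
probability at least $1-2e^{-D/t_0}$ it gives
\begin{equation}\label{eq:E2}
\cE_2\le\big(\tfrac12+210\,t_0\kappa/\sqrt D\big)\,t_0|a| .
\end{equation}
Finally, $\tau\ge\nu=1/\sqrt D$ implies $\kappa\le\sqrt D$, and so $\cE_2\le5t_0|a|$. \qed

\subsection{Proof of Theorem~\ref{thm:pref}}\label{pf:pref}
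The bound on $\cE_2$ is unchanged. Write $n=n_2$, $\ell=\log n$, $\Delta=\hat\theta-\theta^*$ and
$q=(\Delta^\top w_i)_{i\le n}$. Since $\|\Delta\|\le2$, we have
$n\|\Delta\|_{\tilde\Sigma_\lambda}^2\le\|q\|^2+4\lambda$. It therefore suffices to prove
$\|q\|^2\le C(d+\ell)$. We use each of Facts~\ref{fact:cov}--\ref{fact:vc} once, for a total
failure probability of at most $4/n$.

The $w_i$ have law $\Nor(0,2\Sigma_x)$, which is supported on a $d$-dimensional space. Put
$p^2=2\Delta^\top\Sigma_x\Delta\le8$. Fact~\ref{fact:cov} gives
$\|q\|^2\le n(1+\chi)^2p^2\le3(n+d+2\ell)p^2$. This settles the cases $p=0$ and
$n\le C_1(d+\ell)$, where $C_1\ge2$ is an absolute constant to be chosen. In the remaining case
$\|q\|^2\le6np^2$. Consider
\[
\mathcal G=\{w:\ |\hat\theta^\top w|\le4,\ \ |\theta^{*\top}w|\le4,\ \ |\Delta^\top w|\ge p/4\}.
\]
By Chebyshev's inequality and the bound $1/2$ on the standard normal density, $\mathcal G$ has
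$\Nor(0,2\Sigma_x)$-measure at least $1-\frac18-\frac18-\frac14=\frac12$. It is a disjoint union
of two intersections of at most five half-spaces. If $C_1$ is large enough, the uniform bound
in Fact~\ref{fact:vc} shows that $\mathcal G$ contains at least $n/4$ of the $w_i$.

Let $\varphi(t)=\log(1+e^t)$. The negative log-likelihood is
$\sum_i[\varphi(\theta^\top w_i)-o_i\theta^\top w_i]$, and it is no larger at $\hat\theta$ than at
$\theta^*$. With $\omega_i=o_i-\varphi'(\theta^{*\top}w_i)$, this says
\[
\sum_i\big[\varphi(\hat\theta^\top w_i)-\varphi(\theta^{*\top}w_i)-\varphi'(\theta^{*\top}w_i)q_i\big]
\le\omega^\top q\le\|\Pi\omega\|\,\|q\|,
\]
where $\Pi$ projects onto the column space of the matrix with rows $w_i^\top$. Every summand on
the left is nonnegative. Since $\varphi''\ge c_0:=\varphi''(4)>0$ on $[-4,4]$, each summand with
$w_i\in\mathcal G$ is at least $c_0p^2/32$. The left side is thus at least
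$c_0np^2/128\ge c_0\|q\|^2/768$, and so $\|q\|\le C\|\Pi\omega\|$. Given the designs, the
$\omega_i$ are independent and centered, and each lies in an interval of length one. By
Hoeffding's lemma, Fact~\ref{fact:proj} applies with $\sigma=1/2$ and gives
$\|\Pi\omega\|^2\le(2d+3\ell)/4$. \qed

\subsection{Calculations for the Discussion in Section~\ref{sec:real}}\label{pf:remarks}
Neither calculation is used in the proofs of the theorems.

\paragraph{Item 1.} \citet{li2024} define $\dshift(a)^2$ as the supremum, over $s\in\cS$ other
than $s^*$, of the time-integrated squared score error given $y=a$, divided by the same error
for a random tag. As in Lemma~\ref{lem:sample}, write $s-s^*=M_t\Lambda_t$, and split off the last
column as $M_t=[M_t',\,M_t'']$. The ratio equals
\[
\frac{\int\big(\|M_t'\|_{\rm F}^2+(a/\tau)^2\|M_t''\|^2\big)\diff t}
     {\int\big(\|M_t'\|_{\rm F}^2+\|M_t''\|^2\big)\diff t},
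\]
which is a weighted average of $1$ and $(a/\tau)^2$. If $d\ge2$, take $V=A$,
$\beta=A^\top\hat\theta$ and any $S\ne\Sigma$ with $S\beta=\Sigma\beta$ in \eqref{eq:family}. In
the notation of the proof of Lemma~\ref{lem:family}, this score has $c=b$ and $Q\ne\Gamma$. Hence
$M_t''=0$ and the ratio is $1$.

\paragraph{Item 4.} If $\nu^2=1/D$ and $Dt_0\|\hat\theta\|_{\Sigma_x}^2\ge1$, then
$\nu^2/\tau^2\le t_0$. Now let $\nu^2\le\lambda_{\min}t_0$, with $n_2$ as stated. With
probability at least $1-3/n_2$, both \eqref{eq:ridge} and
$\hat\Sigma_\lambda\succeq\Sigma_x/2$ hold, the latter by Fact~\ref{fact:cov}. Then
$\|\hat\theta-\theta^*\|_{\Sigma_x}\le\sqrt{\lambda_{\min}}/2$, while
$\|\theta^*\|_{\Sigma_x}\ge\sqrt{\lambda_{\min}}$. So $\tau\ge\sqrt{\lambda_{\min}}/2$ and
$|\cE_0|\le4t_0|a|$. The derivation of \eqref{eq:E2} did not use the value of $\nu$, and it now
gives $\cE_2\le9t_0|a|/\sqrt{\lambda_{\min}}$.

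\section{Supporting Results}

\subsection{Standard Tail Bounds}
Theorem~\ref{thm:main} uses only the first two.

\begin{fact}[{\citealp[Theorem II.13]{davidson2001}}]\label{fact:cov}
Let $v_1,\dots,v_n$ be independent $\Nor(0,I_k)$ vectors, let $\ell>0$, and put
$\chi=(\sqrt k+\sqrt{2\ell})/\sqrt n$. With probability at least $1-2e^{-\ell}$, the square roots
of the eigenvalues of $\frac1n\sum_iv_iv_i^\top$ all lie in $[1-\chi,1+\chi]$. In that case
$\|\frac1n\sum_iv_iv_i^\top-I\|\le2\chi+\chi^2$.
\end{fact}

\begin{fact}[{\citealp[Theorem 2.1]{hsu2012}}]\label{fact:proj}
Let $\omega\in\RR^n$ satisfy $\EE e^{c^\top\omega}\le e^{\sigma^2\|c\|^2/2}$ for all $c\in\RR^n$, and
let $\Pi$ be a fixed orthogonal projection of rank at most $d$. For $\ell>0$, with probability at
least $1-e^{-\ell}$,
\[
\|\Pi\omega\|^2\le\sigma^2(d+2\sqrt{d\ell}+2\ell)\le\sigma^2(2d+3\ell).
\]
\end{fact}

\begin{fact}[Vapnik--Chervonenkis bound]\label{fact:vc}
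Draw $n$ independent points from a distribution on $\RR^d$, and let $\ell>0$. With probability at
least $1-e^{-\ell}$, the empirical and true measures of every intersection of at most five
half-spaces differ by at most $C\sqrt{(d+\ell)/n}$.
\end{fact}
This class of sets has VC dimension $\cO(d)$ \citep{blumer1989}. Fact~\ref{fact:vc} is then
\citet[Theorem 8.3.23]{vershynin2018} together with the bounded differences inequality
\citep{mcdiarmid1989}.

\subsection{The Encoder-Decoder Family}
\begin{lemma}\label{lem:family}
The family \eqref{eq:family} satisfies Assumption~\ref{as:class} with $L=\max\{1,1/\nu\}/\uh^2$.
\end{lemma}
\begin{proof}
Put $Q=V(S^{-1}+\beta\beta^\top/\nu^2)^{-1}V^\top$, $c=QV\beta/\nu^2$ and $J_t=\alpha_t^2Q+h_tI$.
Computing separately on the column span of $V$ and on its orthogonal complement shows that
\eqref{eq:family} equals $-J_t^{-1}(x-\alpha_tcy)$. By the Sherman--Morrison formula,
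\[
Q=V\Big(S-\frac{S\beta\beta^\top S}{\beta^\top S\beta+\nu^2}\Big)V^\top,\qquad
c=\frac{VS\beta}{\beta^\top S\beta+\nu^2}.
\]
So $(V,\beta,S)=(A,A^\top\hat\theta,\Sigma)$ gives $Q=\Gamma$ and $c=b$, which is the score $s^*$.

The coefficient of $x$ has norm at most $1/h_t$. The coefficient of $y$ is
$\alpha_tVB_t\beta/\nu^2$. From $B_t^{-1}\succeq\alpha_t^2I$ and
$B_t^{-1}\succeq h_t\beta\beta^\top/\nu^2$ we get
$\|B_t\beta\|^2\le\|B_t\|\,\beta^\top B_t\beta\le\nu^2/(\alpha_t^2h_t)$, so this coefficient has
norm at most $1/(\nu\sqrt{h_t})$. Since $\partial_tJ_t=I-J_t$, differentiating in $t$ multiplies
the two coefficients by $I-J_t^{-1}$ and $\frac12I-J_t^{-1}$, respectively. Both matrices have
norm at most $1/h_t$, and $\uh\le h_t\le1$.
\end{proof}

\end{document}
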